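# All Two-Period Ramping Facets for Combined-Cycle Units, and When They Give the Multi-Period Convex Hull

Claude

*Autonomous unpublished manuscript*

**Abstract**

The edge-based formulation schedules a combined-cycle unit through the transitions among its configurations. Fan, Pan, and Guan derived several families of two-period ramping inequalities for it, with sufficient conditions for them to define facets. In this paper, we determine all facets of the two-period polytope in the transition and generation variables, for every transition graph. The ramping facets correspond to connected sets in two bipartite graphs and are separated by minimum cuts. We then treat horizons of any length. For units without min-up/-down times, we give an explicit condition under which the two-period inequalities describe the full convex hull, and we show that it is necessary under a mild connectivity assumption. For units with min-up/-down times whose consecutive transitions satisfy a decoupling condition, we find all facets that involve generation variables. Finally, we show that without such conditions, linear optimization is NP-hard and no compact linear formulation exists, even if all ramping limits are close to a common operating range.

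**Key words:** OR in Energy, Combined-Cycle Units, Unit Commitment, Convex Hull, Facet-Defining Inequalities.

## 1 Introduction

Gas-fired combined-cycle units supply much of the flexibility in present-day power systems. Such a unit contains several turbines and runs in one of several configurations, each with its own operating range. Its ramping limits depend on the transition being made. System operators schedule these units by mixed-integer linear programming, so the strength of their linear relaxation is of practical concern.

Configuration-based models treat each configuration as a generator, and tight versions are given in [11] and, with ramping during transitions, in [7]. The edge-based model [3] has a binary variable for each transition, which lets it express the min-up/-down times of individual turbines. Fan, Pan, and Guan [4] strengthened this model. Their main results (Propositions 4–7 in [4]) are two-period ramping inequalities for the whole unit, for a single arc, and for the arcs entering or leaving one configuration, with sufficient conditions for these to define facets. They do not identify the other facets, and they give no ramping inequality for more than two periods.

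More is known for a thermal unit, which has a single online configuration. Its min-up/-down polytope is described in [14], and start-up and shut-down limits are added in [6]. Two-period ramping hulls appear in [1, 12] and recently in [2, 17]. Hulls for any horizon are given in [13] for two special ramping rates, and a polynomial-size extended formulation for general rates is given in [9]. These results do not cover transitions between online configurations, and we know of no complete description that includes ramping across such transitions.

Our contributions are the following.

1. For every unit, we describe the two-period polytope in the transition and generation variables, characterize its ramping facets, and separate them by minimum cuts (Corollary 1 and Proposition 1). The inequalities of [4] are implied by members of our family. They can miss exponentially many facets, and they can enforce as little as a fraction $1/(|\mathcal C|-1)$ of a facet's right-hand side, where $|\mathcal C|$ is the number of configurations (Proposition 2).
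2. We allow any horizon and any restrictions on the commitment, including min-up/-down times. If consecutive transitions are *decoupled*, one family of inequalities and the commitment polytope together give the convex hull (Theorem 1). Its facets can span the whole horizon.
3. For units without min-up/-down times, we prove that the two-period inequalities give the convex hull for every horizon if the unit is *aligned*. Under a mild connectivity assumption the converse holds, already for three periods (Theorem 2).
4. We prove that neither efficient separation (unless P = NP) nor a compact linear formulation exists for general units and horizons (Theorem 3).

Several of our tools are borrowed. The two-period polytope is a Cayley embedding [18], and cut descriptions of Cayley embeddings with a network representation are studied in [8]. The level-set argument in Theorem 1 is the usual one for generalized polymatroids [5], and our separation problem is a selection problem [15]. Theorem 2 concerns a relaxation of the kind used for graphs of convex sets [10], where hardness is also derived from Hamiltonian paths.

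Section 2 states the formulation. Section 3 derives the inequalities and the convex hulls, Section 4 proves the hardness result, and Section 5 concludes. The facet proof is in Appendix A.

## 2 The Edge-Based Formulation of a Combined-Cycle Unit

The state transition graph has configuration set $\mathcal C$ and arc set $\mathcal A$, and $a(n,m)$ denotes the arc from $n$ to $m$. Every configuration has a self-loop. Configuration $k$ has output range $[\underline P_k,\bar P_k]$ of *width* $w_k=\bar P_k-\underline P_k\ge0$. Arc $a=a(n,m)$ has ramping limits $RU^a,RD^a>0$, and its feasible output pairs form the polygon
$$\mathcal P_a=\{(x,x')\in[\underline P_n,\bar P_n]\times[\underline P_m,\bar P_m]:\ -RD^a\le x'-x\le RU^a\}.$$
We assume $\mathcal P_a\neq\emptyset$, since an arc that cannot be traversed can be deleted.

The periods are $1,\dots,T$ with $T\ge2$. The binary variable $z_t^a$ indicates that period $t$ is entered along arc $a$, and $p_t^k$ is the generation amount of configuration $k$. We write $y_t^k=\sum_n z_t^{a(n,k)}$. The constraints are
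$$\sum_{a\in\mathcal A}z_t^a=1,\quad\forall t,\tag{1}$$
$$y_t^k=\sum_m z_{t+1}^{a(k,m)},\quad\forall k,\ \forall t<T,\tag{2}$$
$$\underline P_ky_t^k\le p_t^k\le\bar P_ky_t^k,\quad\forall k,\ \forall t,\tag{3}$$
$$-RD^a\le p_{t+1}^m-p_t^n\le RU^a\quad\text{if }z^a_{t+1}=1,\ a=a(n,m).\tag{4}$$

Let $\mathcal W$ be the set of binary solutions of (1)–(2), which we call *walks*. It is a set of paths in an acyclic network, so $\operatorname{conv}(\mathcal W)$ is given by (1), (2), and $z\ge0$. For nonempty $Z\subseteq\mathcal W$, let $\mathcal Q(Z)$ be the set of *schedules* $(z,p)$ with $z\in Z$ that satisfy (3)–(4).

**Remark 1.** Let $Z^{\rm ud}$ be the set of walks that obey the min-up/-down times of the turbines. Then $\mathcal Q(Z^{\rm ud})$ is the feasible set of [4] with the cost and total-output variables projected out. As in [4], no initial state is prescribed, so $Z^{\rm ud}$ contains every walk that changes configuration at most once.

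The amounts by which the ramping limits of $a=a(n,m)$ bind are
$$\alpha^a=(\bar P_m-\underline P_n-RU^a)^+,\qquad\beta^a=(\bar P_n-\underline P_m-RD^a)^+.$$
We call $a$ *nonbinding* if $\alpha^a=\beta^a=0$.

It is convenient to unfold the graph in time. Let $V=\{1,\dots,T\}\times\mathcal C$. For each $t\ge2$ and $a=a(n,m)$, let $E$ contain the edge $e=\{(t-1,n),(t,m)\}$, and put $z_e=z_t^a$. For $v=(t,k)$, put $w_v=w_k$ and $y_v=y_t^k$. For $\sigma\in\{0,1\}$, with $v$ and $e$ as above, define
$$q_v^\sigma=\begin{cases}\bar P_ky_t^k-p_t^k,&t+\sigma\text{ even},\\ p_t^k-\underline P_ky_t^k,&t+\sigma\text{ odd},\end{cases}\qquad\gamma_e^\sigma=\begin{cases}\alpha^a,&t+\sigma\text{ even},\\ \beta^a,&t+\sigma\text{ odd}.\end{cases}$$
Thus $q^0_v+q^1_v=w_vy_v$, and $z$ together with either $q^0$ or $q^1$ determines $p$. We write $x(S)=\sum_{v\in S}x_v$, and $\chi_S$ is the indicator vector of $S$. For a walk $z$, constraints (3)–(4) become
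$$q^\sigma\ge0,\qquad q^\sigma(e)\ge\gamma_e^\sigma\ \text{ whenever }z_e=1,\qquad\sigma=0,1.\tag{5}$$
Adding the two constraints of an edge at any point of $\mathcal P_a$ gives
$$\gamma_e^0+\gamma_e^1\le w(e).\tag{6}$$

## 3 Strengthened Formulation

We first introduce a multi-period family of inequalities. We then specialize it to two periods, and finally determine when the two-period members suffice.

### 3.1 Alternating Ramping Inequalities

For $S\subseteq V$ and $\sigma\in\{0,1\}$, the *alternating ramping inequality* is
$$q^\sigma(S)\ \ge\ \sum_{e\in E}\pi_e^\sigma(S)\,z_e,\qquad\text{where }\ \pi_e^\sigma(S)=\big(\gamma_e^\sigma-w(e\setminus S)\big)^+.\tag{7}$$
The coefficient $\pi^\sigma_e(S)$ is the part of the requirement $\gamma_e^\sigma$ that the nodes outside $S$ cannot supply. By (6), it is zero when $e\cap S=\emptyset$.

**Definition 1.** The set $Z$ is *decoupled* if the following holds. Whenever a walk in $Z$ has $z^a_t=z^b_{t+1}=1$ with $2\le t<T$, and the configuration $k$ between $a$ and $b$ has $w_k>0$, one of these conditions is satisfied:

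- $a$ or $b$ is nonbinding;
- $\beta^a=\beta^b=0$ and $\alpha^a+\alpha^b\le w_k$;
- $\alpha^a=\alpha^b=0$ and $\beta^a+\beta^b\le w_k$.

For $T=2$, every $Z$ is decoupled.

Let $V^+=\{v\in V:w_v>0\}$. Let $G^\sigma$ be the graph on $V^+$ whose edges are those $e\in E$ with $e\subseteq V^+$ and $0<\gamma_e^\sigma<w(e)$.

**Theorem 1.** *Let $Z$ be decoupled.*

*(i) The polytope $\operatorname{conv}(\mathcal Q(Z))$ consists of all $(z,p)$ with $z\in\operatorname{conv}(Z)$ that satisfy (7) for all $S\subseteq V$ and $\sigma\in\{0,1\}$.*

*(ii) Suppose also that $Z$ contains all walks made of self-loops only, and that every edge is used by some walk in $Z$. (This holds for $\mathcal W$ and $Z^{\rm ud}$.) For nonempty $S\subseteq V^+$, inequality (7) is facet-defining if and only if $S$ induces a connected subgraph of $G^\sigma$. Different pairs $(S,\sigma)$ give different facets, and every other facet is defined by an inequality from the description of $\operatorname{conv}(Z)$.*

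The idea is to reserve a part of each operating range for each transition, so that transitions can be dispatched independently. For $v\in e$, put
$$s_{e,v}=\min\{w_v,\gamma_e^0+\gamma_e^1\},\qquad r_v(z)=w_vy_v-\sum_{e\ni v}s_{e,v}z_e.$$
For $\xi\in\mathbb R^e$, write $\xi^0=\xi$ and $\xi^1=s_e-\xi$, and let
$$K_e=\{\xi\in\mathbb R^e:\ \xi^\sigma\ge0,\ \xi^\sigma(e)\ge\gamma_e^\sigma\ \text{ for }\sigma=0,1\}.$$

**Lemma 1.** *(a) The set $K_e$ contains every $\xi$ with $0\le\xi^\sigma\le s_e$ and $\xi^\sigma(e)=\gamma_e^\sigma$. Moreover, $\min_{\xi\in K_e}\xi^\sigma(e\cap S)=\pi_e^\sigma(S)$ for every $S\subseteq V$.*

*(b) Let $Z$ be decoupled. Choose $\xi_e\in K_e$ for each edge, and $\theta_v^0,\theta_v^1\ge0$ with $\theta_v^0+\theta_v^1=1$ for each node. Then every $z\in Z$ has $r(z)\ge0$, and*
$$q_v^\sigma=\sum_{e\ni v}z_e\,\xi^\sigma_{e,v}+\theta_v^\sigma\,r_v(z)\tag{8}$$
*defines a schedule in $\mathcal Q(Z)$.*

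*Proof.* (a) Either one end of $e$ has $s_{e,v}=\gamma_e^0+\gamma_e^1$, or $s_e(e)=w(e)$. By (6), in both cases $s_e(e)\ge\gamma_e^0+\gamma_e^1$, which proves the first claim.

Every $\xi\in K_e$ satisfies $\xi^\sigma(e\cap S)\ge(\gamma_e^\sigma-s_e(e\setminus S))^+$. Equality is attained by distributing the amount $\gamma_e^\sigma$ over $e$, filling the nodes outside $S$ first. This bound equals $\pi_e^\sigma(S)$, because either $s_e(e\setminus S)=w(e\setminus S)$ or both sums are at least $\gamma_e^\sigma$.

(b) A walk uses no edge at an unvisited node and at most two edges at a visited node $v$. If it uses two, say $e$ and $f$, then Definition 1 gives $s_{e,v}+s_{f,v}\le w_v$. Hence $r(z)\ge0$. The vectors in (8) are therefore nonnegative and satisfy $q_v^0+q_v^1=w_vy_v$. If $z_e=1$, then $q^\sigma(e)\ge\xi_e^\sigma(e)\ge\gamma_e^\sigma$. Thus (5) holds. □

*Proof of Theorem 1.* First, we show that (7) is valid. Fix a schedule and $\sigma$, and let $E'$ be the set of used edges with $\gamma_e^\sigma>0$. For consecutive edges $e,f$ along arcs $a,b$, the product $\gamma_e^\sigma\gamma_f^\sigma$ is $\alpha^a\beta^b$ or $\beta^a\alpha^b$. By Definition 1, two edges of $E'$ can therefore share only a node of width zero, where $q^\sigma_v=0$. Using (5) and $0\le q_v^\sigma\le w_v$, we obtain
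$$q^\sigma(S)\ge\sum_{e\in E'}q^\sigma(e\cap S)\ge\sum_{e\in E'}\big(\gamma_e^\sigma-w(e\setminus S)\big)^+=\sum_{e\in E}\pi_e^\sigma(S)z_e.$$

Next, let $(z,p)$ satisfy $z\in\operatorname{conv}(Z)$ and all of (7). Since $r$ is linear, $r(z)\ge0$. Consider the Minkowski sum
$$\mathcal K=\sum_{e\in E}z_eK_e+\sum_{v\in V}[0,r_v(z)]\,\chi_{\{v\}}\subseteq\mathbb R^V,$$
and let $\mu(c)=\min_{\xi\in\mathcal K}c^\top\xi$. We claim that $q^0\in\mathcal K$. By Lemma 1(a) and (7), every $S\subseteq V$ satisfies
$$\mu(\chi_S)=\sum_e\pi_e^0(S)z_e\le q^0(S),\qquad\mu(-\chi_S)=\sum_e\pi_e^1(S)z_e-\sum_{v\in S}w_vy_v\le-q^0(S).\tag{9}$$

For $c\in\mathbb R^V$ and $\tau>0$, let $S_\tau=\{v:c_v>\tau\}$ and $S'_\tau=\{v:c_v<-\tau\}$. Then $c=\int_0^\infty(\chi_{S_\tau}-\chi_{S'_\tau})\,d\tau$.

For $e=\{v,v'\}$, each side of $K_e$ is parallel to $(1,0)$, $(0,1)$, or $(1,-1)$. Hence $\min_{\xi\in K_e}c^\top\xi$ is linear in $c$ on each closed cone obtained by fixing the order of $c_v$, $c_{v'}$, and $0$. The vectors $\chi_{S_\tau}$ and $-\chi_{S'_\tau}$ respect every such order that $c$ respects. The same reasoning applies to the segments in $\mathcal K$. Adding over all summands and using (9), we get
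$$\mu(c)=\int_0^\infty\big(\mu(\chi_{S_\tau})+\mu(-\chi_{S'_\tau})\big)\,d\tau\le\int_0^\infty\big(q^0(S_\tau)-q^0(S'_\tau)\big)\,d\tau=c^\top q^0.$$
No hyperplane separates $q^0$ from $\mathcal K$, so the claim holds.

Consequently $q^0$ has the form (8) for some $\xi_e$ and $\theta_v$. With these fixed, (8) is linear in $z$, and by Lemma 1(b) it turns every walk in $Z$ into a schedule. Writing $z$ as a convex combination of walks in $Z$ thus writes $(z,p)$ as a convex combination of schedules. This proves (i). Part (ii) is proved in Appendix A. □

**Example 1.** Suppose the turbines start in a fixed order, so that the configurations are $0,1,2,\dots$ and only neighboring ones are joined by arcs. Assume the following:

- the self-loops are nonbinding;
- start-up arcs have $\beta^a=0$, and shut-down arcs have $\alpha^a=0$;
- two successive start-ups through $k$ satisfy $\alpha^a+\alpha^b\le w_k$, and two successive shut-downs satisfy $\beta^a+\beta^b\le w_k$;
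- all min-up/-down times are at least two.

The last assumption prevents a transition from being reversed immediately, so $Z^{\rm ud}$ is decoupled.

Now let $w_{k-1},w_k>0$, and let $\alpha^{a(k-1,k)}$ and $\beta^{a(k,k-1)}$ lie strictly between $0$ and $w_{k-1}+w_k$. Then $S=\{(t,k):t\text{ even}\}\cup\{(t,k-1):t\text{ odd}\}$ is a path in $G^0$. It gives a facet that involves generation variables from all $T$ periods.

**Proposition 1.** *Given $\sigma$ and a point $(z,p)$ with $z\ge0$, a set $S$ minimizing the slack of (7) can be found by one minimum cut computation on $|V|+2$ nodes.*

*Proof.* Write each edge as $e=\{v,v'\}$ with $v$ the earlier node, and let
$$\kappa_e=\gamma_e^\sigma-\pi_e^\sigma(\{v\})-\pi_e^\sigma(\{v'\}).$$
If both subtracted terms are positive, then $\kappa_e=w(e)-\gamma_e^\sigma\ge0$. Otherwise $\kappa_e\ge0$ is immediate. Checking the four possibilities for $e\cap S$ gives
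$$\pi_e^\sigma(S)=\big(\pi_e^\sigma(\{v\})+\kappa_e\big)\mathbf 1(v\in S)+\pi_e^\sigma(\{v'\})\mathbf 1(v'\in S)-\kappa_e\mathbf 1(v\in S,\ v'\notin S).$$
So the slack equals $c(S)+\sum_e\kappa_ez_e\mathbf 1(v\in S,\ v'\notin S)$ for an explicit vector $c$.

Give arc $(v,v')$ capacity $\kappa_ez_e$. Join each node $v$ to a sink with capacity $c_v^+$, and join a source to $v$ with capacity $(-c_v)^+$. The cut with $S$ on the source side then has capacity equal to the slack plus a constant. □

### 3.2 The Two-Period Convex Hull

Fix $t<T$ and $N,M\subseteq\mathcal C$. The two-period members of (7) are
$$\sum_{n\in N}(p_t^n-\underline P_ny_t^n)+\sum_{m\in M}(\bar P_my_{t+1}^m-p_{t+1}^m)\ge\sum_{a=a(n,m)}\big(\alpha^a-w_n\mathbf 1(n\notin N)-w_m\mathbf 1(m\notin M)\big)^+z_{t+1}^a,\tag{10}$$
$$\sum_{n\in N}(\bar P_ny_t^n-p_t^n)+\sum_{m\in M}(p_{t+1}^m-\underline P_my_{t+1}^m)\ge\sum_{a=a(n,m)}\big(\beta^a-w_n\mathbf 1(n\notin N)-w_m\mathbf 1(m\notin M)\big)^+z_{t+1}^a.\tag{11}$$
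Here $y_t^n$ is expressed in terms of $z_{t+1}$ by (2). The following result needs no decoupling assumption.

**Corollary 1.** *For every unit and for $Z=\mathcal W$ or $Z=Z^{\rm ud}$, the projection $\Pi$ of $\operatorname{conv}(\mathcal Q(Z))$ onto $(z_{t+1},p_t,p_{t+1})$ is described by $z_{t+1}\ge0$, equation (1), and (10)–(11) for all $N,M\subseteq\mathcal C$.*

*Let $N$ and $M$ contain only configurations of positive width and not both be empty. Then (10) is facet-defining if and only if the bipartite graph with parts $N$ and $M$, whose edges are the arcs $a(n,m)$ with $0<\alpha^{a(n,m)}<w_n+w_m$, is connected. The same holds for (11) with $\beta$ in place of $\alpha$. All other facets have the form $z_{t+1}^a\ge0$.*

*Proof.* Any pair in $\mathcal P_a$ extends to a schedule by using self-loops at constant output before and after it. Hence $\Pi$ is the convex hull of all single feasible transitions. Apply Theorem 1 with $T=2$ to the walks whose first arc is a self-loop. For these walks $z_1$ is a linear function of $z_2$, and their convex hull is a simplex. □

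**Remark 2.** The facet statements in Propositions 5–7 of [4] also retain $z_t$, although (2) eliminates it from the inequalities. Theorem 1 with $T=2$ covers the two-period model with both $z_t$ and $z_{t+1}$.

We now compare with [4]. After rearranging by (2), the ramp-up inequalities (34), (36), (38), and (40) of that paper have the left-hand side of (10), with the following choices of sets:

| Inequality in [4] | $N$ | $M$ |
|---|---|---|
| (34) | $\mathcal C$ | $\mathcal C$ |
| (36) | $\{n\}$ | $\{m\}$ |
| (38) | all predecessors of $m$ | $\{m\}$ |
| (40) | $\{n\}$ | all successors of $n$ |

Their right-hand side is the sum of $(\bar P_m-\underline P_n-RU^a)z_{t+1}^a$ over the arcs $a=a(n,m)$ from $N$ to $M$, which is at most that of (10). The ramp-down inequalities of [4] relate to (11) in the same way.

**Proposition 2.** *For every $d\ge2$, there is a unit with $d+1$ configurations for which $\Pi$ has at least $2(2^{d+1}-1)^2$ facets. For this unit, some point satisfies (1), (3), $z\geq 0$, and all ramping inequalities of [4], while the left-hand side of a facet (10) is only $1/d$ times its positive right-hand side.*

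*Proof.* Take the complete digraph on $\{0,\dots,d\}$, with all ranges $[1,3]$ and all ramping limits $1$. Then $w_k=2$ and $\alpha^a=\beta^a=1$. By Corollary 1, every pair of nonempty sets $N,M$ gives two facets.

Set $z_{t+1}^{a(0,0)}=1/2$ and $z_{t+1}^{a(n,m)}=1/(2d^2)$ for $n,m\ge1$, with all other arcs at zero. Choose $p$ so that each summand on the left of (10) is $1/2$ for configuration $0$ and $1/(4d^2)$ for the others. Then (3) holds. For $N=M=\{1,\dots,d\}$, the two sides of (10) are $1/(2d)$ and $1/2$.

It remains to check the inequalities of [4]. The single-arc ramp-up inequalities hold by direct substitution. For (38) and (40), the left side is at least $1/2$ and the right side is at most $1/2$. For (34), the left side is at least $1$ and the right side is $1$. Finally, each summand on the left of (11) is at least the corresponding $y$, so all ramp-down inequalities hold. □

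### 3.3 Exactness of the Two-Period Inequalities

In this subsection there are no min-up/-down times, so $Z=\mathcal W$. Let $\mathcal R_T$ be the polytope defined by $z\ge0$, (1), (2), and (10)–(11) for all $t<T$. By Corollary 1, $\operatorname{conv}(\mathcal Q(\mathcal W))\subseteq\mathcal R_T$. We determine when equality holds.

An output level $x$ of configuration $k$ is *interior* if $\underline P_k<x<\bar P_k$. For an arc $a=a(n,m)$, we make two definitions.

- Its *entry levels* are the interior levels of $m$ among $\underline P_n+RU^a$, $\bar P_n+RU^a$, $\underline P_n-RD^a$, and $\bar P_n-RD^a$.
- Its *exit levels* are the interior levels of $n$ among $\underline P_m-RU^a$, $\bar P_m-RU^a$, $\underline P_m+RD^a$, and $\bar P_m+RD^a$.

These are exactly the interior second and first coordinates, respectively, of the vertices of $\mathcal P_a$.

**Definition 2.** A unit is *aligned* if, for every configuration $k$, every arc $a$ into $k$, and every arc $b$ out of $k$ (self-loops included):

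- (A1) every entry level of $a$ lies in $[\underline P_k+\alpha^b,\ \bar P_k-\beta^b]$;
- (A2) every exit level of $b$ lies in $[\underline P_k+\beta^a,\ \bar P_k-\alpha^a]$.

The interval in (A1) consists of the levels of $k$ from which $b$ can reach every level of its head. The interval in (A2) consists of the levels of $k$ that $a$ can reach from every level of its tail.

For instance, a unit is aligned if, for some $\gamma>0$, all $\alpha^a$ and $\beta^a$ lie in $\{0,\gamma\}$ and all positive widths are at least $2\gamma$. The only possible entry and exit levels are then $\underline P_k+\gamma$ and $\bar P_k-\gamma$. In such a unit every arc may bind in both directions, which Definition 1 excludes.

**Theorem 2.** *(i) If the unit is aligned, then $\operatorname{conv}(\mathcal Q(\mathcal W))=\mathcal R_T$ for every $T\ge2$.*

*(ii) Suppose every configuration of positive width has an arc to, and an arc from, other configurations of positive width. If the unit is not aligned, then $\operatorname{conv}(\mathcal Q(\mathcal W))\ne\mathcal R_T$ for every $T\ge3$.*

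For a fixed walk, its *dispatch polytope* is the set of feasible output sequences $(x_1,\dots,x_T)$.

**Lemma 2.** *Let the unit be aligned, and let $(x_1,\dots,x_T)$ with $T\geq2$ be a vertex of a dispatch polytope. If $x_T$ is interior, then it is an entry level of the last arc.*

*Proof.* We use induction on $T$. Since $x_T$ cannot be moved in both directions, a ramping constraint of the last arc is tight. Also, $(x_1,\dots,x_{T-1})$ is a vertex for the shortened walk. Otherwise a two-sided perturbation of it would extend to period $T$ by moving $x_T$ together with $x_{T-1}$.

Suppose $x_{T-1}$ is interior. Then $T-1\ge2$, and $x_{T-1}$ is an entry level by induction. By (A1), every level of the last configuration can follow it, so $x_T$ can be moved in both directions, a contradiction. Hence $x_{T-1}$ is an endpoint of its range, and $x_T$ is an entry level. □

*Proof of Theorem 2.* First, we prove (i) by induction on $T$. The case $T=2$ is Theorem 1(i). Let $T\ge3$, and fix $(z,p)\in\mathcal R_T$ and a linear objective. It suffices to find a schedule with at least the same objective value.

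Split the objective as $f+g$, where $g$ contains the terms in $z_T$ and $p_T$. For each configuration $k$, we define two polygons.

- $L_k$ is the convex hull of the pairs $(x,f)$ over all $(T-1)$-period schedules that end in $k$ at level $x$.
- $L_k'$ is the convex hull of the pairs $(x,g)$ over all feasible transitions that leave $k$ from level $x$.

Because of the self-loops, both polygons project onto $[\underline P_k,\bar P_k]$. Let $F_k$ and $G_k$ be their upper boundary functions, which are concave and piecewise linear.

By induction, the first $T-1$ periods of $(z,p)$ are a convex combination of schedules. By Corollary 1, the last two periods are a convex combination of transitions. In period $T-1$, both combinations give configuration $k$ the weight $y_{T-1}^k$ and the mean level $p_{T-1}^k/y_{T-1}^k$. The objective value of $(z,p)$ is therefore at most
$$\max_k\ \max_x\ \big(F_k(x)+G_k(x)\big).$$
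This maximum is attained at some $k$ and $x^*$, where $x^*$ is an endpoint of the range or a breakpoint of $F_k$ or $G_k$. We find a schedule ending in $k$ at level $x^*$ with $f\ge F_k(x^*)$, and a transition leaving $k$ from $x^*$ with $g\ge G_k(x^*)$. Concatenating them proves (i).

**Case 1:** $x^*$ is an endpoint. Then $(x^*,F_k(x^*))$ and $(x^*,G_k(x^*))$ are vertices of $L_k$ and $L_k'$, so both are attained.

**Case 2:** $x^*$ is an interior breakpoint of $F_k$. The vertex $(x^*,F_k(x^*))$ of $L_k$ is attained at a vertex of some dispatch polytope. By Lemma 2, $x^*$ is an entry level. Take a transition out of $k$ with the largest value of $g$, and change its starting level to $x^*$. It stays feasible by (A1), and $g$ does not change.

**Case 3:** $x^*$ is an interior breakpoint of $G_k$. The vertex $(x^*,G_k(x^*))$ of $L'_k$ is attained at a vertex of some $\mathcal P_b$, so $x^*$ is an exit level. Let $c$ be the objective coefficient of $p_{T-1}^k$. Take a schedule ending in $k$ that maximizes $f-cx$, and change its last level to $x^*$. It stays feasible by (A2), and its value is $\max(f-cx)+cx^*\ge F_k(x^*)$.

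Next, we prove (ii). Reversing time, reversing all arcs, and exchanging $RU$ with $RD$ interchanges (A1) and (A2). The first arc plays no role here, since it can always be taken to be a self-loop. So we may assume that (A1) fails for an entry level $x^*$ of some arc $a=a(n,k)$.

We choose arcs $b=a(k,m)$ and $b'=a(k,m')$ with $m\ne m'$ such that $x^*$ violates (A1) for $b$, while $b'$ can be traversed from all levels near $x^*$.

- If (A1) fails at $x^*$ for an arc other than the self-loop, let $b$ be that arc and $b'$ the self-loop.
- Otherwise, let $b$ be the self-loop, and let $b'$ lead to another configuration $m'$ of positive width. Every level of $m'$ can follow $x^*$. Hence the midpoint of its range can follow every level near $x^*$.

Since $x^*$ is interior, either $x^*+RU^b<\bar P_m$ or $x^*-RD^b>\underline P_m$. We treat the first case, as the second is symmetric. Put
$$u'=\min\{\bar P_m,\ \bar P_k+RU^b\},\qquad u=u'-RU^b.$$
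Then $(u,u')\in\mathcal P_b$ and $u'>x^*+RU^b$. For small $\lambda>0$, there is a pair $(\hat u,\hat u')\in\mathcal P_{b'}$ with $\lambda u+(1-\lambda)\hat u=x^*$.

We now build a point of $\mathcal R_T$. Let the first arc be the self-loop at $n$, let $z_2^a=1$, and let $(p_1^n,p_2^k)$ be a vertex of $\mathcal P_a$ with $p_2^k=x^*$. In period 3, set
$$z_3^b=\lambda,\qquad z_3^{b'}=1-\lambda,\qquad p_3^m=\lambda u',\qquad p_3^{m'}=(1-\lambda)\hat u'.$$
Continue both branches along self-loops at constant output. Every two-period window lies in $\Pi$, so the point is in $\mathcal R_T$.

Suppose it were a convex combination of schedules. Each of them would use $a$ in period 2. Since $(p_1^n,p_2^k)$ is a vertex of $\mathcal P_a$, each would have output $x^*$ in that period. This gives $p_3^m\le\lambda(x^*+RU^b)<\lambda u'$, a contradiction. □

## 4 Complexity for General Units

Theorems 1 and 2 impose conditions on the ramping limits when $T\ge3$. We now show that some condition is needed. The *extension complexity* of a polytope is the least number of inequalities in a linear formulation that projects onto it. It does not increase on passing to a face or a linear image. Rothvoss [16, Corollary 2 of the arXiv version] proved that the convex hull of the Hamiltonian cycles of the complete graph on $d$ nodes has extension complexity $2^{\Omega(d)}$.

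**Theorem 3.** *Fix a rational $\epsilon\in(0,1/2]$. Consider units in which every range is $[1,2]$ and every arc has $RU^a=RD^a\in[1-\epsilon,1]$. With the unit and the horizon as input, linear optimization over $\mathcal Q(\mathcal W)$ is NP-hard. Moreover, for every $d\ge2$, there is such a unit with $2d+1$ configurations for which $\operatorname{conv}(\mathcal Q(\mathcal W))$ with $T=2d+2$ has extension complexity $2^{\Omega(d)}$.*

If all the limits equal $1-\epsilon$, the unit is aligned. So an arbitrarily small change in the data can destroy the description in Theorem 2. The reduction uses numbers of high precision, and we do not claim strong NP-hardness.

*Proof.* Let $D=\lceil2(d+1)^d/\epsilon\rceil$, let $g_i=(d+1)^{i-1}/D$ for $i=1,\dots,d$, and let $\Gamma=\sum_ig_i\le\epsilon/2$. The configurations are $0$ together with $i'$ and $i''$ for $i=1,\dots,d$. The ramping limits are:

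- $1$ on the self-loops;
- $1-\Gamma$ on the arcs $a(0,i')$, $a(i'',0)$, and $a(i'',j')$ for $i\ne j$;
- $1-\Gamma-g_i$ on the arcs $a(i',i'')$.

On each arc, $\alpha^a=\beta^a$ is one minus the ramping limit.

Let $h_t=\sum_kq^0_{(t,k)}$. By (5), the inequalities
$$h_1\ge0,\qquad h_T\ge0,\qquad h_{t-1}+h_t\ge\sum_a\alpha^az_t^a\quad(2\le t\le T)\tag{12}$$
are valid. Let $\mathcal F$ be the face on which all of (12) are tight and the walk starts with the self-loop at $0$ and has the form
$$0,\ i_1',\ i_1'',\ \dots,\ i_d',\ i_d'',\ 0.$$
The latter requirement sets certain variables $z_t^a$ to zero, so $\mathcal F$ is indeed a face.

For a schedule in $\mathcal F$, induction on $j$ gives
$$h_{2j+1}=g_{i_1}+\dots+g_{i_j},\qquad h_{2j+2}=\Gamma-h_{2j+1}.$$
Thus $h_T=0$ means $\sum_jg_{i_j}=\Gamma$. By uniqueness of representation in base $d+1$, this holds exactly when $(i_1,\dots,i_d)$ is a permutation. Conversely, for every permutation these values $h_t$ lie in $[0,\Gamma]$. They satisfy (5), because on a used edge along $a$ we have $q^0(e)=\alpha^a$ and $q^1(e)=2-\alpha^a\ge\alpha^a$.

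Now assign to the pair $\{i,j\}$ the value $\sum_t(z_t^{a(i'',j')}+z_t^{a(j'',i')})$, and to $\{0,i\}$ the value $z_2^{a(0,i')}+z_T^{a(i'',0)}$. This linear map sends $\mathcal F$ onto the convex hull of the Hamiltonian cycles on $\{0,\dots,d\}$. The bound on the extension complexity follows.

For NP-hardness, note that each dispatch polytope is defined by bounds and difference constraints with data in $D^{-1}\mathbb Z$. All vertices of $\operatorname{conv}(\mathcal Q(\mathcal W))$ therefore have coordinates in $D^{-1}\mathbb Z$. At a vertex outside $\mathcal F$, the total slack of the inequalities defining $\mathcal F$ is at least $1/D$.

Take a traveling salesman instance with nonnegative lengths in which all tours are shorter than $B$. Minimize the length, expressed through the linear map above, plus $BD$ times the total slack. Every optimal vertex lies in $\mathcal F$ and gives an optimal tour. All data have polynomial encoding length. □

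## 5 Conclusions

We determined all facets of the two-period polytope of a combined-cycle unit in the transition and generation variables, together with an exact separation routine. Without min-up/-down times, these inequalities give the convex hull over any horizon for aligned units, and under a mild connectivity assumption only for those. With min-up/-down times and decoupled transitions, the alternating ramping inequalities supply all facets that involve generation variables. For general units, no compact exact linear formulation exists.

Two questions remain. Theorem 1 takes the commitment polytope $\operatorname{conv}(Z^{\rm ud})$ as given, and we have not described it for several interacting turbines. We have also not tested the inequalities computationally.

## Appendix A Facet-Defining Proof for Theorem 1(ii)

*Proof.* We use the coordinates $(z,q^\sigma)$. On $\mathcal Q(Z)$ we have $q_v^\sigma=0$ for $v\notin V^+$, and adding such a node to $S$ changes neither side of (7). It therefore suffices to consider nonempty sets $S\subseteq V^+$.

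By Lemma 1(b), every walk in $Z$ extends to a schedule. Along the walk that stays in one configuration at mid-range output, each single output can be perturbed if that configuration has positive width. Hence
$$\dim\operatorname{conv}(\mathcal Q(Z))=\dim\operatorname{conv}(Z)+|V^+|.$$

Let $\mathcal F$ be the face defined by (7) for $(S,\sigma)$. In (8), take $\theta^\sigma=0$ and let each $\xi_e$ minimize $\xi^\sigma(e\cap S)$ over $K_e$. By Lemma 1, any such choice gives a point of $\mathcal F$ over every $z\in Z$. Thus $\mathcal F$ projects onto $\operatorname{conv}(Z)$, and
$$\dim\mathcal F=\dim\operatorname{conv}(Z)+\dim U,$$
where $U\subseteq\mathbb R^{V^+}$ is the space of directions of the affine hull of $\mathcal F$ that leave $z$ fixed. Every $u\in U$ has $u(S)=0$. So $\mathcal F$ is a facet if and only if $U=\{u:u(S)=0\}$.

First, suppose $S$ is connected in $G^\sigma$. We exhibit two groups of directions in $U$.

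**Group 1:** $\chi_{\{v\}}$ for $v=(t,k)\in V^+\setminus S$. Use the walk that stays in $k$. Each of its one or two edges $e$ at $v$ has $\gamma_e^0,\gamma_e^1<w_k$, because the ramping limits are positive. On these edges, let $\xi_e^\sigma$ equal $\gamma_e^\sigma$ at $v$ and $0$ at the other end. This choice lies in $K_e$ by Lemma 1(a), and it is a minimizer because $\xi_e^\sigma(e\cap S)=0$.

By Definition 1, at most one of these edges has $\gamma_e^\sigma>0$. Hence $q_v^\sigma<w_v$, that is, $q_v^{1-\sigma}>0$. If one of these edges has $\gamma_e^{1-\sigma}>0$, then
$$q^{1-\sigma}(e)\ge2\min\{w_k,\gamma_e^0+\gamma_e^1\}-\gamma_e^\sigma>\gamma_e^{1-\sigma}.$$
So $q_v^\sigma$ can be increased slightly without violating (5). Since $v\notin S$, the point stays in $\mathcal F$.

**Group 2:** $\chi_{\{v\}}-\chi_{\{v'\}}$ for each edge $e=\{v,v'\}\subseteq S$ of $G^\sigma$. Both $s_{e,v}$ and $s_{e,v'}$ are positive. Moreover $0<\gamma_e^\sigma<s_e(e)$, because either $s_e(e)=w(e)$ or one end has $s_{e,\cdot}\ge\gamma_e^\sigma$. The vectors with $0\le\xi^\sigma\le s_e$ and $\xi^\sigma(e)=\gamma_e^\sigma$ therefore form a segment of positive length, and all of them are minimizers. Varying $\xi_e$ along this segment, for a walk that uses $e$, gives the direction.

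Since $S$ is connected, the two groups span $\{u:u(S)=0\}$. Hence $\mathcal F$ is a facet.

Next, suppose $S$ splits into nonempty sets $S_1$ and $S_2$ with no edge of $G^\sigma$ between them. We claim that
$$\pi_e^\sigma(S)=\pi_e^\sigma(S_1)+\pi_e^\sigma(S_2)\quad\text{for every }e\in E.$$
This is clear if $e$ misses $S_1$ or $S_2$. Otherwise $\gamma_e^\sigma\in\{0,w(e)\}$, and in both cases the identity follows by substitution. So the inequality for $S$ is the sum of the valid inequalities for $S_1$ and $S_2$, and both are tight on $\mathcal F$. Every $u\in U$ then satisfies $u(S_1)=u(S_2)=0$, and $\mathcal F$ is not a facet.

Finally, a facet determines $U$ and hence $S$. Suppose $(S,0)$ and $(S,1)$ defined the same facet. The sum of their slacks depends only on $z$, and it vanishes on that facet, which projects onto $\operatorname{conv}(Z)$. Both slacks would then vanish on the whole polytope, a contradiction. By part (i), every remaining facet is defined by an inequality from the description of $\operatorname{conv}(Z)$. □
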